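# Parallel Search for the Maximizer of a Unimodal Function on an Unbounded Interval: A Short Proof of a Corrected Complexity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A unimodal function on $(0,\infty)$ has its maximizer in an unknown interval $(n-1,n]$ and can be evaluated at $p$ points per round. Verkhovsky stated that the maximizer can be enclosed in an interval of unit length after $c_p(n)=\lceil 2\log_{\lceil p/2\rceil+1}(n+1)\rceil-1$ rounds. We show that no algorithm meets this bound for all $n\le\lceil p/2\rceil$. We prove it for every $n>\lceil p/2\rceil$ if $p\notin\{1,3,5\}$, and for $n\ge181$, $n\ge9$, $n\ge8$ if $p=1,3,5$ respectively. Verkhovsky's separate, weaker formula for odd $p$ is proved for all odd $p$ and all $n>\lceil p/2\rceil$. The proof maps the half-line onto a finite interval and repeats one contraction step there. It needs no scanning mode and no dynamic programming, and the complexity analysis reduces to one geometric series.

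**Keywords:** Change of Variable, Golden Block Search, Kraft's Inequality, Parallel Algorithm, Unbounded Search, Unimodal Function

## 1. Introduction and Problem Statement

When a design parameter is tuned by slow experiments, several of which can run at once, the duration of the work is determined by the number of rounds. If no upper limit on the parameter is known, these rounds must establish both its order of magnitude and its value.

On a finite interval, sequential search for the maximizer of a unimodal function was solved by Kiefer [1], and parallel search by Avriel and Wilde [2] and by Karp and Miranker [3]. The golden block search of [4] does not require the number of rounds to be fixed in advance.

Unbounded search in a sorted table, and its connection with prefix codes, are studied in [5-7]. For unimodal functions and one processor, Goldstein and Reingold [8] obtain nearly optimal unbounded algorithms for the discrete problem, using a Fibonacci version of Kraft's inequality. Unimodal search on an unbounded set is also the subject of [9], whose text we have not been able to consult.

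The parallel unbounded problem is treated by Verkhovsky [10]. His algorithm has a scanning mode and a detecting mode. It is derived from dynamic programming equations and analyzed through linear recurrences.

In this paper the two modes are replaced by a change of variable. The ingredients are classical. Section 2 is a form of the block search of [2,4]. Searching by cumulative weight instead of length goes back to the alphabetic codes of Gilbert and Moore [11], and condition (3.1) below is a Kraft-type inequality in the spirit of [5-8]. Our contribution is to combine these ideas into a short proof of the bounds of [10]. No result from these papers is assumed.

**Definition 1.1.** A function $f$ on $(0,W)$, where $W\le\infty$, is *unimodal with maximizer* $s\in(0,W)$ if it is strictly increasing on $(0,s]$ and strictly decreasing on $[s,W)$. Continuity is not assumed.

**Definition 1.2.** A *$p$-probe* is a round of at most $p$ simultaneous evaluations of $f$. An algorithm *detects* $s$ when it stops and returns an interval of length at most one that contains $s$. Algorithms are deterministic, are given no information about $s$, and must be correct for every unimodal $f$ on $(0,\infty)$.

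This is the accuracy used in [10, Proposition 6.1 and (9.14)]. Throughout the paper $n$ is the integer with $s\in(n-1,n]$, and

$$r=\lceil p/2\rceil,\qquad b=r+1,\qquad u=\frac{r+\sqrt{r^2+4r}}{2},\qquad \beta=\frac{u}{\sqrt{r^2+4r}}<1. \tag{1.1}$$

Thus $u^2=r(u+1)$ and $\sqrt b<u<b$. Two formulas are stated in [10]:

$$c_p(n)=\left\lceil 2\log_b(n+1)\right\rceil-1,\qquad c_p^*(n)=\left\lceil 2\log_u\frac{n+1}{\beta}\right\rceil-1. \tag{1.2}$$

The abstract of [10] gives $c_p(n)$ for all $p$. Its Proposition A.2 gives $c_p(n)$ for even $p$, and the weaker bound $c_p^*(n)$ for odd $p$. Our $\beta$ is the solution of [10, (A.14)]. The closed form printed in [10, (A.18)] is smaller, so the bound with that value follows from ours.

Neither formula can hold for all $p$ and $n$, since both allow zero $p$-probes when $n=1$ and $p$ is large. We prove the following corrected statement.

**Theorem 1.1.** Let $K_1=15$, $K_2=3$, $K_3=4$, $K_5=3$, and $K_p=2$ for all other $p$.

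1) For every $p\ge1$ there is an algorithm that, for all $n\ge1$, detects $s$ after at most $\max\{K_p,c_p(n)\}$ $p$-probes. This number equals $c_p(n)$ for all $n>r$ if $p\notin\{1,3,5\}$, and for $n\ge181$, $n\ge9$, $n\ge8$ if $p=1,3,5$ respectively.

2) For every odd $p$ there is an algorithm that, for all $n>r$, detects $s$ after at most $c_p^*(n)$ $p$-probes.

In particular, Proposition A.2 of [10] holds for every $p$ and every $n>r$.

**Remark 1.1.** The Appendix, which is not used in the proof, shows that $K_p$ cannot be replaced by 1 for any $p$. Hence $K_p=2$ is best possible for $p=4$ and for all $p\ge6$. We do not claim that $K_1,K_2,K_3,K_5$ are minimal. The algorithm of [10] is also called minimax there, but the Appendix shows that for large $n$ the formulas (1.2) are not the smallest attainable counts.

## 2. Search on Finite Interval

If $p$ is even, let $\rho$ be any number in $(r,r+1)$. If $p$ is odd, let $\rho=u$. For $k\ge1$ put

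$$\ell_k=\begin{cases}\rho^{-k}, & p \text{ even},\\ \rho^{1-k}/r, & p\text{ odd}.\end{cases} \tag{2.1}$$

**Proposition 2.1.** Let $W<\infty$. There is a strategy that, for every unimodal $g$ on $(0,W)$ and every $k\ge1$, encloses the maximizer in an open interval of length $W\ell_k$ after $k$ $p$-probes. The strategy does not depend on $k$.

*Proof.* Put $\theta=\rho-r\in(0,1)$. Cut the current interval, of length $L$, into $2r+1$ pieces with lengths in the proportion

$$\theta:(1-\theta):\theta:\cdots:(1-\theta):\theta. \tag{2.2}$$

These numbers add up to $\rho$, so any two adjacent pieces have total length $L/\rho$. Among the $2r$ cut points choose one, $y$, at which $g$ is largest. Keep the open interval formed by the two pieces that meet at $y$.

This interval contains the maximizer. Indeed, if the maximizer were at or beyond a cut point $y'$ adjacent to $y$, unimodality would give $g(y')>g(y)$.

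If $p=2r$, each such step is one $p$-probe, and the proof is complete.

Let $p=2r-1$. In the first step omit the last term of (2.2). There are then $2r-1$ cut points, and the retained interval has length $W/r$. After any step, $y$ divides the retained interval in the ratio $\theta:(1-\theta)$, in one order or the other. If that interval has length $L$, then $y$ lies at distance $(1-\theta)L$ from one of its ends. The equation $\rho^2=r(\rho+1)$ is equivalent to $1-\theta=\theta/\rho$, so this distance is $\theta L/\rho$. Hence $y$ is the first or the last cut point of the next step, and only $2r-1$ new evaluations are needed. Q.E.D.

## 3. Search on Infinite Interval

An increasing change of variable preserves unimodality. Therefore Proposition 2.1 can be applied to the whole half-line.

**Example 3.1.** The map $\Phi(x)=x/(x+1)$ takes $(0,\infty)$ onto $(0,1)$. It takes a unit interval near $n$ to an interval of length about $1/n^2$. The search of Section 2 reaches that length after about $2\log_\rho n$ steps, which explains the factor 2 in (1.2).

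A piecewise linear map gives the exact counts.

**Proposition 3.1.** Let $K\ge1$, let $0<M_K<M_{K+1}<\cdots$ tend to infinity, and suppose that

$$W:=\sum_{k\ge K}M_k(\ell_k-\ell_{k+1})\le1. \tag{3.1}$$

Then there is an algorithm that, for every $k\ge K$, detects $s$ after at most $k$ $p$-probes whenever $s\le M_k-1$.

*Proof.* For $x>0$ define

$$w(x)=\sum_{k\ge K:\ M_k\ge x}(\ell_k-\ell_{k+1}),\qquad \Phi(x)=\int_0^x w(t)\,dt. \tag{3.2}$$

The sum telescopes, so $w\ge\ell_k>0$ on $(0,M_k]$. Termwise integration gives $\Phi(\infty)=W$. Thus $\Phi$ is an increasing bijection of $(0,\infty)$ onto $(0,W)$, and $g=f\circ\Phi^{-1}$ is unimodal with maximizer $\Phi(s)$.

The algorithm applies Proposition 2.1 to $g$. The retained interval has the form $(\Phi(a),\Phi(a'))$, where $0\le a<s<a'\le\infty$. As soon as $a'-a\le1$, the algorithm stops and returns $(a,a')$.

Suppose that $s\le M_k-1$ and that $k$ $p$-probes have been made. Then $a+1<M_k$, so

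$$\Phi(a+1)-\Phi(a)\ \ge\ \ell_k\ \ge\ W\ell_k\ =\ \Phi(a')-\Phi(a).$$

Hence $a'\le a+1$, and the algorithm stops. Q.E.D.

## 4. Complexity Analysis: Proof of Theorem 1.1

Take $M_k=CB^{(k+1)/2}$, where $C>0$ and $1<B<\rho^2$. Then (3.1) is a geometric series with ratio $\sqrt B/\rho$, and

$$W=CB^{(K+1)/2}\,\ell_K\,\frac{\rho-1}{\rho-\sqrt B}. \tag{4.1}$$

We have $s\le n$, and $n\le M_k-1$ holds exactly when $k+1\ge2\log_B((n+1)/C)$. So if $W\le1$, Proposition 3.1 detects $s$ after at most

$$\max\left\{K,\ \left\lceil2\log_B\frac{n+1}{C}\right\rceil-1\right\} \tag{4.2}$$

$p$-probes. The second term is at least $K$ exactly when

$$n+1>CB^{K/2}. \tag{4.3}$$

It remains to substitute the parameters and check that $W\le1$.

### 4.1. The Bound $c_p(n)$: Even Number of Processors

Let $C=1$, $B=b$, $K=K_p$. As $\rho\to b$, (4.1) tends to $(\sqrt b+1)/b^{K/2}$. This is less than 1 for $b\ge3$, $K=2$, and also for $b=2$, $K=3$. Hence $W<1$ once $\rho$ is fixed close enough to $b$. In both cases (4.3) holds for all $n>r$.

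### 4.2. The Bound $c_p(n)$: Odd Number of Processors

Again let $C=1$, $B=b$, $K=K_p$. Then

$$W=\frac{b^{(K+1)/2}}{r\,u^{K-1}}\cdot\frac{u-1}{u-\sqrt b}. \tag{4.4}$$

Let $p\ge7$, so that $b\ge5$ and $K=2$. We have

$$u=r+\frac{u}{u+1}>b-\frac15\ge3\sqrt b-2,$$

so the second factor in (4.4) is less than $3/2$. The first factor is less than $b^{3/2}/[(b-1)(b-1/5)]$, which decreases in $b$ and is below $2/3$ at $b=5$. Hence $W<1$, and (4.3) reads $n>r$.

The three remaining values of $p$ are substituted directly in **Table 4.1**. This proves part 1).

**Table 4.1. Values of (4.4) for $p=1,3,5$.**

| $p$ | $b$ | $u$ | $K$ | $W$ | (4.3) holds for |
|---|---|---|---|---|---|
| 1 | 2 | $(1+\sqrt5)/2$ | 15 | $<0.93$ | $n\ge181$ |
| 3 | 3 | $1+\sqrt3$ | 4 | $<0.67$ | $n\ge9$ |
| 5 | 4 | $(3+\sqrt{21})/2$ | 3 | $<0.58$ | $n\ge8$ |

### 4.3. The Bound $c_p^*(n)$

Let $p$ be odd, $C=\beta$ and $B=u$. Then (4.1) becomes

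$$W=\frac{\beta(\sqrt u+1)}{r\,u^{(K-2)/2}}.$$

- If $r\ge3$, take $K=2$. Then $W<(\sqrt{r+1}+1)/r\le1$, and $\beta u<r+1$.
- If $r=2$, take $K=3$. Then $W<(\sqrt u+1)/(2\sqrt u)<1$, and $\beta u^{3/2}<3.6$.
- If $r=1$, take $K=5$. Then $W<0.8$, and $\beta u^{5/2}<2.5$.

In each case $\beta u^{K/2}<r+2$, so (4.3) holds for all $n>r$. This proves part 2). Q.E.D.

## Appendix

### A1. Necessity of a Correction for Small $n$

For $n\le r$ the formula $c_p(n)$ allows at most one $p$-probe. The next proposition shows that this cannot be achieved for all such $n$. It also shows that, for large $p$, excluding only $n=r$ and the cases with $c_p(n)=0$ is not enough.

**Proposition A.1.**

1) For every $p$, no algorithm detects $s$ after at most one $p$-probe whenever $s\le r$.

2) If $p\ge95$, no algorithm both detects $s$ after at most one $p$-probe whenever $s\le r-1$ and meets the bound $c_p(n)$ for all $n>r$.

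*Proof.* Extra evaluations can be ignored, so we may assume that the first $p$-probe uses $2r$ points $x_1<\cdots<x_{2r}$. Put $x_0=0$ and $x_{2r+1}=\infty$.

Suppose that one $p$-probe suffices whenever $s\le m$, where $m$ is an integer with $1\le m\le r$. For $1\le j\le2r$, the values $f(x_i)=-|i-j|$ are compatible with every position of $s$ in $(x_{j-1},x_{j+1})$. If $x_{j-1}<m$, the algorithm must stop on seeing these values. Therefore

$$x_{j-1}<m\quad\Longrightarrow\quad x_{j+1}\le x_{j-1}+1. \tag{A.1}$$

Applying (A.1) with $j=1,3,\dots,2m-1$ gives $x_{2m}\le m$.

1) For $m=r$ we get $x_{2r-1}<r$. Then (A.1) with $j=2r$ contradicts $x_{2r+1}=\infty$.

2) For $m=r-1$ we get $x_{2r-2}\le r-1$. Put $N=\lfloor b^{3/2}\rfloor-1$, so that $c_p(n)\le2$ for $n\le N$. The interval $(r,N)$ contains at most two of the points $x_i$. It therefore has an open subinterval $J$, of length at least $(N-r)/3$, that contains none of them.

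For $s\in J$ consider the unimodal function equal to $x$ for $x\le s$ and to $-x$ for $x>s$. All these functions give the same results in the first $p$-probe. The second $p$-probe cuts $J$ into at most $2r+1$ open pieces, and its results are the same for all $s$ in one piece. The algorithm must now stop, so every piece has length at most one. Thus $N-r\le3(2r+1)$, which implies $b^{3/2}<7b$. Hence $b<49$, that is, $p<95$. Q.E.D.

### A2. The Bounds Are Not Minimal for Large $n$

**Proposition A.2.** For every fixed $p$ there are a number $\rho>\sqrt b$ and an algorithm that detects $s$ after at most $\log_\rho n+2\log_\rho\log n+O(1)$ $p$-probes as $n\to\infty$. For all large $n$ this is less than $c_p(n)$, and hence less than $c_p^*(n)$.

*Proof.* Choose $\rho>\sqrt b$ in Section 2; for odd $p$ this is automatic. Take $M_k=\rho^k/k^2$ in Proposition 3.1. For large $K$ this sequence increases from index $K$ on, and (3.1) holds because $W$ is a constant multiple of $\sum_{k\ge K}k^{-2}$. The least $k\ge K$ with $M_k\ge n+1$ is $\log_\rho n+2\log_\rho\log n+O(1)$. Finally, $c_p(n)=\log_{\sqrt b}n+O(1)$. Q.E.D.

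For $p=1$, sharper estimates of this kind for the discrete problem are given in [8].
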